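\documentclass{ifacconf}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{natbib}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\id}{\mathrm{id}}
\begin{document}
\begin{frontmatter}

\title{Exact Representation of Symplectic Maps by Newtonian Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symplectic networks discretize separable Hamiltonian systems in which both the kinetic and the potential energy are trained. Their universality theorems are density statements. We prove an exact statement in which only the potential is trained. On a compact subset of any subspace of $\R^{2n}$ of dimension at most $n+1$, every symplectomorphism is the flow map of $\ddot q=-\nabla V(t,q)$ for a smooth potential, in any prescribed time and with a fixed loss of derivatives. For $n=1$ this is exact controllability of Newton's equation on every compact subset of the phase plane. The bound $n+1$ is sharp: above it a fixed loss is impossible, even with a trained kinetic energy. As a consequence, networks of order $\rho$ with $N$ layers reach the accuracy $N^{-\rho}$ with two-sided gradient bounds. The method also gives an exact perturbation lemma for geodesic flows on surfaces, and metrics of positive curvature on the two-sphere with positive Liouville entropy.
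\end{abstract}

\begin{keyword}
Symplectic neural network, Newton's equation, exact controllability, Radon transform, Nash--Moser theorem, geodesic flow.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Hamiltonian networks were introduced to keep gradients from vanishing (\cite{Galimberti2023}). In (\cite{Maslovskaya2024}) their layers are replaced by explicit symplectic partitioned Runge--Kutta (SPRK) steps of higher order, applied to a Hamiltonian $H_1(q,t)+H_2(p,t)$. The features are placed in an $n$-dimensional subspace of $\R^{2n}$, and the time dependence of both terms is regarded there as essential for expressivity.

The order of an integrator describes how fast it converges to one fixed smooth flow. It becomes a rate of approximation for a target map once the target \emph{is} such a flow on the set of features. This raises two questions. Which maps are exactly flows of this kind? And does the kinetic energy have to be trained?

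Approximate answers are known. Compositions of shears are dense among symplectic maps (\cite{Turaev2003,Berger2022}), which underlies the universality of SympNets (\cite{Jin2020}). Mechanical systems on $\R^n$ are approximately controllable in the group of Hamiltonian diffeomorphisms, even with finitely many scalar controls (\cite{Kazandjian2025}); see also (\cite{Beauchard2026}). These results do not bound the controls as the error tends to zero. Exact controllability on groups of diffeomorphisms is known when the controls may depend on the whole state (\cite{Agrachev2009}), but a potential depends on only half of it. Realizability by a mechanical flow appears as an additional compatibility condition in (\cite{Borzi2026}).

This work contains three contributions. First, a smooth potential alone represents every symplectomorphism exactly on subspaces of dimension at most $n+1$, with a fixed loss of derivatives (Theorem~\ref{th:main}). Second, this property fails in every larger dimension, whether or not the kinetic energy is trained (Theorem~\ref{th:sharp}). Third, the local form of the result applies to geodesic flows on surfaces. There it prescribes a Poincar\'e map on a whole disc (Theorem~\ref{th:geo}), whereas the classical perturbation lemmas prescribe a finite jet at one point (\cite{Klingenberg1972,Contreras2002}).

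The proof treats the linearized control problem as a problem of tomography. The idea of combining a Radon transform with the Nash--Moser theorem comes from the construction of Zoll metrics (\cite{Guillemin1976}); see also (\cite{Ambrozio2021}). Our approximate inverse is a matrix version of the one in (\cite{Beylkin1984}). The negative result uses Vitushkin's counting argument, in the entropy form of (\cite{Kolmogorov1959}).

\section{Preliminaries}

\subsection{Separable systems and SPRK networks}
Smooth means $C^\infty$. We write $z=(q,p)\in\R^{2n}$, $\dot z=J\nabla H$ and $\omega(a,b)=a^\top Jb$, where
$$J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$
A symplectomorphism is a smooth diffeomorphism of $\R^{2n}$ which preserves $\omega$. Fix $T>0$ and consider
\begin{equation}\label{eq:H}
H(t,q,p)=\tfrac12|p|^2+V(t,q)+U(t,p),
\end{equation}
with $V,U\in C_c^\infty([0,T]\times\R^n)$. On a bounded region every smooth separable Hamiltonian has this form. We call \eqref{eq:H} \emph{Newtonian} if $U=0$ and $V$ vanishes near $t=0$ and $t=T$. Newtonian systems can be concatenated in time.

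A \emph{shear} is a map $(q,p)\mapsto(q,p-\nabla v(q))$ or $(q,p)\mapsto(q+\nabla v(p),p)$ with smooth $v$. We call the first kind a kick and the second a drift. An SPRK Net in the sense of (\cite{Maslovskaya2024}) is a finite composition of the shears
\begin{equation}\label{eq:net}
\begin{aligned}
q&\leftarrow q+hb_i\big(W_2^\top\sigma(W_2p+\beta_2)+\eta_2\big),\\
p&\leftarrow p-hB_i\big(W_1^\top\sigma(W_1q+\beta_1)+\eta_1\big).
\end{aligned}
\end{equation}
Here $b_i,B_i$ are the coefficients of the method, $h=T/N$, the activation $\sigma$ acts componentwise, and the weights vary from stage to stage.

\subsection{Exact representation property}
Let $E\subset\R^{2n}$ be a linear subspace which carries the features. The usual feature augmentation is $E=\{q=0\}$.

\begin{Def}[ERP]\label{def:ERP}
A class of Hamiltonians \eqref{eq:H} has the \emph{exact representation property} on $E$ if, for every closed ball $K\subset E$ centered at $0$ and every symplectomorphism $\Phi$, the time-$T$ map of some member equals $\Phi$ on $K$.

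The property is \emph{tame} if, for every $K$ and every symplectomorphism $\Phi_0$, there are a closed ball $D\supset K$ of $\R^{2n}$ and constants $c,C_s$ such that, for all $\Phi$ in a $C^\infty(D)$-neighborhood of $\Phi_0$, the member can be chosen with
\begin{equation}\label{eq:tame}
\|V\|_{C^s}+\|U\|_{C^s}\le C_s\big(1+\|\Phi\|_{C^{s+c}(D)}\big)
\end{equation}
for every $s\ge0$.
\end{Def}

\subsection{Tools}
We use the following density theorem.

\begin{thm}[\cite{Turaev2003,Berger2022}]\label{th:dense}
Every symplectomorphism is a limit of finite compositions of shears, with uniform convergence of all derivatives on compact sets.
\end{thm}

A continuous map $P$ between spaces of smooth functions on compact manifolds, possibly with boundary, is \emph{tame} if locally $\|P(f)\|_{C^s}\le C_s(1+\|f\|_{C^{s+c}})$ with $c$ independent of $s$. It is \emph{smooth tame} if it is smooth and all its derivatives are tame. Finite products of such spaces, and closed subspaces of finite codimension, are also allowed.

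\begin{thm}[\cite{Hamilton1982}, Theorem III.1.1.3]\label{th:NM}
Let $P$ be smooth tame on a neighborhood $\mathcal U$ of $f_0$. Suppose that $DP(f)$ has a right inverse $\mathcal R(f)$ for every $f\in\mathcal U$, and that $(f,g)\mapsto\mathcal R(f)g$ is smooth tame. Then $P$ has a smooth tame right inverse, with values in $\mathcal U$, on a neighborhood of $P(f_0)$.
\end{thm}

Products, integration, composition, inversion of diffeomorphisms and extension from a ball are smooth tame operations. If a smooth tame family of linear maps has a continuous tame family of inverses, the latter is smooth tame. For these facts see (\cite{Hamilton1982}, Part II).

If a Hamiltonian depends on a parameter $\tau$, variation of constants and symplecticity give, for its flow $\phi^t$,
\begin{equation}\label{eq:var}
\partial_\tau\phi^T=D\phi^T\,J\,\nabla\!\int_0^T(\partial_\tau H)(t,\phi^t(\cdot))\,dt .
\end{equation}
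On compact sets the flow is a tame function of the Hamiltonian, by Gronwall's inequality and the tame estimate for compositions. By \eqref{eq:var} and induction it is smooth tame.

We also need Poincar\'e's generating function (\cite{Hairer2006}, Section VI.5). Let $\Theta$ be a symplectic embedding of a ball which is $C^1$-close to the identity. On a smaller concentric ball there is a unique $S=S_\Theta$ with $S(0)=0$ and
\begin{equation}\label{eq:gen}
\Theta\big(m-\tfrac12J\nabla S(m)\big)=m+\tfrac12J\nabla S(m).
\end{equation}
It is obtained by inverting the midpoint map $m_\Theta=\frac12(\id+\Theta)$ and integrating, so by smooth tame operations. Conversely, a compactly supported $C^2$-small function $S$ defines a symplectomorphism $\Gamma_S$ through \eqref{eq:gen}. Critical points of $S_\Theta$ are fixed points of $\Theta$.

For a family of such maps, differentiating \eqref{eq:gen} gives $\partial_\tau\Theta=\frac12(I+D\Theta)J\,(\nabla\partial_\tau S)\circ m_\Theta$. Since $D\Theta\,J\,D\Theta^\top=J$, this reads
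\begin{equation}\label{eq:HJ}
\partial_\tau\Theta=D\Theta\,J\,\nabla\big((\partial_\tau S_\Theta)\circ m_\Theta\big).
\end{equation}

\section{Newtonian flows and networks}

\subsection{The dimension threshold}

\begin{thm}\label{th:main}
Let $T>0$ and $\dim E\le n+1$. Then the Newtonian Hamiltonians have the tame ERP on $E$. In particular, for every symplectomorphism $\Phi$ and every compact $K\subset E$ there is $V\in C_c^\infty((0,T)\times\R^n)$ such that all solutions of $\ddot q=-\nabla V(t,q)$ starting in $K$ satisfy
$$(q(T),\dot q(T))=\Phi(q(0),\dot q(0)).$$
\end{thm}

For $n=1$ we may take $E=\R^2$. Thus the Liouville equation of a particle on a line can be steered exactly, in any time, from a compactly supported density to its image under any symplectomorphism.

\begin{thm}\label{th:sharp}
Let $K$ be a closed ball in a subspace $E$ of dimension $d$, let $D\supset K$ be a closed ball of $\R^{2n}$, and let $r\ge1$ and $s\ge2$ be integers. Suppose that every symplectomorphism in some $C^r(D)$-neighborhood of $\Phi_0$ agrees on $K$ with the time-$T$ map of a Hamiltonian \eqref{eq:H}, with a common bound on $\|V\|_{C^s}+\|U\|_{C^s}$. Then
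\begin{equation}\label{eq:loss}
r\ge\frac{d}{n+1}\,(s-1).
\end{equation}
Consequently, for $d\ge n+2$ even the full class \eqref{eq:H} does not have the tame ERP on $E$.
\end{thm}

Theorem~\ref{th:sharp} is proved in Appendix~\ref{app:sharp}. For Theorem~\ref{th:main} we split the time interval. One half corrects small errors exactly, and the other half approximates the target.

\subsection{Approximate steering and a reference motion}
The first lemma is known (\cite{Kazandjian2025}). We include a short proof in the form that we need.

\begin{lem}\label{lem:dense}
For every $T>0$, the Newtonian time-$T$ maps are dense among the symplectomorphisms in the topology of Theorem~\ref{th:dense}. The time-$T$ maps of $\ddot q=-A(t)q$, with $A$ smooth, symmetric and compactly supported in $(0,T)$, are dense in $\mathrm{Sp}(2n)$.
\end{lem}
\begin{pf}
Let $\mathcal N_\tau$ be the closure of the set of Newtonian time-$\tau$ maps. Then $\mathcal N_\tau\circ\mathcal N_{\tau'}\subset\mathcal N_{\tau+\tau'}$. Take $\vartheta\in C_c^\infty(0,1)$ with integral one. In the time $t/\delta$, the pulse $\delta^{-1}\vartheta(t/\delta)v(q)$ gives the system $q'=\delta p$, $p'=-\vartheta\nabla v(q)$. As $\delta\to0$ its flow tends to the kick generated by $v$. We may cut off $v$ for large $q$.

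Hence $\mathcal N_\tau$ contains the free flight $F_\tau(q,p)=(q+\tau p,p)$, preceded and followed by arbitrary kicks. The choice $v=|q|^2/(2\tau)$ on both sides gives
$$Q_\tau(q,p)=(\tau p,-q/\tau),\qquad Q_\tau^4=\id .$$
Conjugation by $Q_\tau$ turns the kicks into the drifts. So $\mathcal N_{4\tau}$ contains every shear, for every $\tau>0$, and $\mathcal N_T$ contains every finite composition of shears. Theorem~\ref{th:dense} gives the first claim. The same argument with quadratic $v$ gives the second, since linear shears generate $\mathrm{Sp}(2n)$.
\end{pf}

From now on $\dim E=d=n+1$, and $\pi$ is the orthogonal projection onto $E$. For a smooth symmetric matrix $A(t)$, let $M(t)\in\mathrm{Sp}(2n)$ be the propagator of $\ddot q=-A(t)q$. Let $L(t)$ consist of its first $n$ rows, so that $q(t)=L(t)z$. A wave $e^{ik\cdot q}$ applied at time $t$ has the frequency $L(t)^\top k$ as a function of the initial state. Its frequency on $E$ is
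$$\kappa(t,k)=\pi L(t)^\top k .$$
Both $(t,k)$ and $\kappa(t,k)$ have $n+1$ components. This is the origin of the threshold.

\begin{Def}\label{def:complete}
The matrix $A$ is \emph{complete} for $E$ if every $\zeta\in E\setminus\{0\}$ has $n$ preimages $(t_l,k_l)\in(0,T)\times\R^n$ under $\kappa$ such that each $D\kappa(t_l,k_l)$ is invertible and the $n$ points $L(t_l)^\top k_l\in\zeta+E^\perp$ are affinely independent.
\end{Def}

This is a form, with multiplicity, of the completeness condition in tomography (\cite{Orlov1975}). We need $n$ preimages because we have to prescribe a generating function on $E$ together with its $n-1$ normal derivatives.

\begin{lem}\label{lem:complete}
For every $T>0$ there is a complete $A$ with compact support in $(0,T)$.
\end{lem}
\begin{pf}
We begin with a fact from linear algebra. In a symplectic space of dimension $2m$, every subspace $Y$ with $\dim Y\le m$ meets some Lagrangian subspace only in $0$. Indeed, write $Y=Y_1\oplus Y_0$, with $Y_1$ symplectic and $Y_0=\ker\omega|_Y$. The bound on $\dim Y$ allows an $\omega$-orthogonal splitting of the space as
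$$Y_1\oplus Y_1'\oplus(Y_0\oplus Y_0')\oplus Y_2,$$
where $\dim Y_1'=\dim Y_1$ and $Y_0'$ is isotropic and dual to $Y_0$. Take the sum of $Y_0'$, a Lagrangian subspace of $Y_2$, and the graph of an antisymplectic isomorphism $Y_1\to Y_1'$.

Let $\xi\notin E^\perp$, and let $\xi^\omega$ be its $\omega$-orthogonal hyperplane. Since $\dim E^\perp=n-1$, the fact applies to the image of $E^\perp\cap\xi^\omega$ in $\xi^\omega/\R\xi$. It gives a Lagrangian subspace $\Lambda\ni\xi$ with $\Lambda\cap E^\perp=0$. Choose $\xi'$ outside the hyperplane $\Lambda+E^\perp$ with $\omega(\xi,\xi')=1$. There is a symplectic matrix $M$ whose first $n$ rows span $\Lambda$, whose first row is $\xi$, and whose row $n+1$ is $\xi'$.

Let $L$ and $L'$ be the upper and lower halves of $M$. Along the free flight $F_tM$, $|t|<1$, we have $\kappa(t,k)=\pi(L+tL')^\top k$. At $t=0$ and $k=(1,0,\dots,0)$ we get $L^\top k=\xi$, and the image of $D\kappa$ is $\pi(\Lambda+\R\xi')=E$.

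Given a unit vector $\zeta\in E$, do this for $n$ affinely independent points $\xi\in\zeta+E^\perp$. By the inverse function theorem, the resulting $n$ flights supply the preimages required in Definition~\ref{def:complete} for all vectors near $\zeta$. They still do so after a small change of the matrices. By compactness and homogeneity, finitely many flights suffice for all $\zeta\ne0$, with the same stability.

Replacing $M$ by $\operatorname{diag}(\lambda^{-1/2}I,\lambda^{1/2}I)M$ changes $L+tL'$ into $\lambda^{-1/2}(L+\lambda tL')$. The same preimages are then found within $|t|<1/\lambda$. For large $\lambda$, all flights fit into disjoint closed subintervals of $(0,T)$. Put $A=0$ on these intervals. In the gap before each of them, use Lemma~\ref{lem:dense} to bring the propagator close to the initial matrix of that flight.
\end{pf}

\subsection{Exact steering}
The local result allows a nonlinear dependence on the potential, which is needed in Section~\ref{sec:geo}. Let $\mathcal H_\varepsilon(t,z,u)$ be smooth in all variables near $\{\varepsilon=0\}\times[0,T]\times\R^{2n}\times\R$, with
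$$\mathcal H_0(t,z,u)=\tfrac12|p|^2+\tfrac12q^\top A(t)q+u .$$
For fixed $\varepsilon$, let $\phi_V$ be the time-$T$ map of $\mathcal H_\varepsilon(t,z,V(t,q))$. Fix $R>0$, let $D_j\subset\R^{2n}$ be the closed ball of radius $jR$ around $0$, and put $K=D_1\cap E$.

\begin{prop}\label{prop:local}
Let $A$ be complete for $E$. There are a compact set $Z\subset(0,T)\times\R^n$ and $\varepsilon_0>0$ with the following property. Fix $|\varepsilon|<\varepsilon_0$ and a $C^\infty$-neighborhood $\mathcal V$ of the zero potential. Then every symplectic embedding $\Psi:D_3\to\R^{2n}$ in some $C^\infty$-neighborhood of the identity admits $V\in\mathcal V$, supported in $Z$, such that
$$\phi_V=\phi_0\circ\Psi\quad\text{on }K .$$
Moreover, $\|V\|_{C^s}\le C_s(1+\|\Psi\|_{C^{s+c}})$ for all $s$, with $c$ and $C_s$ independent of $\Psi$.
\end{prop}

The proof is given in Appendix~\ref{app:local}. We can now prove Theorem~\ref{th:main}.

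\begin{pf}
By enlarging $E$ we may assume that $\dim E=n+1$ and $K=D_1\cap E$. On $[0,T/2]$ take $A$ from Lemma~\ref{lem:complete} and $\varepsilon=0$. Then $\phi_0=M(T/2)$ is linear.

Given $\Phi_0$, use Lemma~\ref{lem:dense} to approximate $\Phi_0\phi_0^{-1}$ by a Newtonian flow map $G$ over $[T/2,T]$. If the approximation is good enough, then $\Psi=\phi_0^{-1}G^{-1}\Phi$ lies in the neighborhood of Proposition~\ref{prop:local} for every $\Phi$ that is $C^\infty(D_3)$-close to $\Phi_0$. The proposition gives $V$ with $G\circ\phi_V=\Phi$ on $K$.

All trajectories from $K$ stay in one bounded set. Cutting off $\frac12q^\top A(t)q$ outside it makes the concatenated system Newtonian. Since $G$, $A$ and the cutoff are fixed, \eqref{eq:tame} follows from the proposition and the tame estimate for compositions.
\end{pf}

\begin{Rem}
Exact representation also holds on the curved set $\Xi(K)$, for any symplectomorphism $\Xi$. Let $\iota(q,p)=(q,-p)$. Theorem~\ref{th:main} gives a Newtonian map $\phi$ equal to $\iota\Xi\iota$ on $\iota K$. By time reversal $\iota\phi^{-1}\iota$ is Newtonian, and it equals $\Xi^{-1}$ on $\Xi(K)$. Follow it by a Newtonian map equal to $\Phi\Xi$ on $K$.
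\end{Rem}

\subsection{Consequences for SPRK networks}
The first consequence holds on the full phase space, for every $n$. Whatever a finite network achieves with a trained kinetic energy, a potential achieves exactly.

\begin{cor}
Let $\sigma$ be smooth and $T>0$. On any compact subset of $\R^{2n}$, every SPRK Net \eqref{eq:net} equals a Newtonian time-$T$ map.
\end{cor}
\begin{pf}
The network is a finite composition of maps $p\leftarrow p+wf(w\cdot q)$ and $q\leftarrow q+wf(w\cdot p)$, with $w\in\R^n$ and smooth scalar $f$. By concatenation it suffices to treat one of them. An orthogonal change $(q,p)\mapsto(Oq,Op)$ preserves the Newtonian class. After such a change, the map acts on $(q_1,p_1)$ only and is the identity on the other pairs. Apply Theorem~\ref{th:main} with $n=1$ to each pair, add the potentials, and cut off the sum away from the trajectories.
\end{pf}

The second consequence turns the order of the method into a rate for an arbitrary target. Consider $N$ layers with the stages
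\begin{equation}\label{eq:Nnet}
q\leftarrow q+hb_ip,\qquad p\leftarrow p-hB_i\nabla V_{k,i}(q).
\end{equation}
Each $V_{k,i}$ is a finite sum of terms $a\,\tilde\sigma(w\cdot q+\beta)$, where $\tilde\sigma'=\sigma$ is smooth and not a polynomial. In contrast to \eqref{eq:net}, the width and the outer coefficients $a$ are free. Let $z_k$ be the state after $k$ layers.

\begin{cor}
Let the method have order $\rho$ for autonomous separable Hamiltonians, and let $\Phi$ and $K$ be as in Theorem~\ref{th:main}. There is $C$ such that, for every $N$, some network \eqref{eq:Nnet} satisfies
$$|z_N-\Phi(z_0)|\le CN^{-\rho}\qquad(z_0\in K).$$
For these inputs and all $k<l$, every singular value of $\partial z_l/\partial z_k$ lies in $[C^{-1},C]$.
\end{cor}
\begin{pf}
Take $V$ from Theorem~\ref{th:main} and extend it by zero in $t$. Regard $t$ as a position with momentum $p_t$. The Hamiltonian $(\frac12|p|^2+p_t)+V(t,q)$ is autonomous and separable. Hence the stage potentials $V(kh+(b_1+\dots+b_i)h,\cdot)$ give the error $O(h^\rho)$.

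Sums of neurons are dense in $C^2$ on compact sets (\cite{Pinkus1999}, Theorem 4.1). Replace each stage potential by such a sum, with $C^2$-error at most $N^{-\rho}$ on a large fixed ball. By the discrete Gronwall inequality the output changes by $O(N^{-\rho})$. There are $O(N)$ stages, and the Jacobian of each stage and its inverse are $I+O(h)$. This bounds the singular values on both sides.
\end{pf}

Symplecticity alone bounds only the largest singular value from below.

\subsection{Application to geodesic flows}\label{sec:geo}
Let $\gamma:[0,T]\to(\Sigma,g)$ be an embedded unit speed geodesic on a smooth surface. In Fermi coordinates along $\gamma$ we have $g=f(t,x)^2dt^2+dx^2$, where $f=1-\frac12A(t)x^2+O(x^3)$ and $A(t)$ is the Gauss curvature at $\gamma(t)$. Let $y$ be the momentum conjugate to $x$. Nearby geodesics define a Poincar\'e map $\Pi_g$ from $\{t=0\}$ to $\{t=T\}$ which preserves $dx\wedge dy$.

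\begin{thm}\label{th:geo}
Suppose that two interior points of $\gamma$ are conjugate. Then there is a closed disc $\Delta$ around $(x,y)=0$ with the following property. For every $C^\infty$-neighborhood of $g$ and every area preserving embedding $\Psi:3\Delta\to\R^2$ sufficiently $C^\infty$-close to the identity, there is a metric $g'$ in that neighborhood with
$$\Pi_{g'}=\Pi_g\circ\Psi\quad\text{on }\Delta .$$
The metric $g'$ is conformal to $g$, and differs from it only in a compact part of the Fermi tube over $(0,T)$.
\end{thm}
\begin{pf}
With $t$ as time, the geodesics of $(1-2W)g$ near $\gamma$ have the Hamiltonian $-f\sqrt{1-2W-y^2}$. Put $(x,y)=\varepsilon(q,p)$ and $W(t,x)=\varepsilon^2V(t,x/\varepsilon)$. Up to a constant, the rescaled Hamiltonian is $\mathcal H_\varepsilon(t,z,V(t,q))$ with
$$\mathcal H_\varepsilon=\varepsilon^{-2}\Big(1-f(t,\varepsilon q)\sqrt{1-\varepsilon^2p^2-2\varepsilon^2u}\,\Big).$$
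It extends smoothly to $\mathcal H_0=\frac12p^2+\frac12A(t)q^2+u$.

Here $n=1$, $E=\R^2$ and $\kappa(t,k)=kL(t)^\top$. The entries of $L$ are Jacobi fields with Wronskian one. So $D\kappa$ is invertible for $k\ne0$, and the line spanned by $L(t)$ turns monotonically. Between two conjugate points this line returns to itself, so it takes every direction. Thus $A$ is complete. Fix a small $\varepsilon>0$, put $\Delta=\varepsilon D_1$, and apply Proposition~\ref{prop:local}.
\end{pf}

Because the representation is exact, it transfers dynamical properties which are not known to survive perturbation. We use the solution of Herman's conjecture (\cite{Berger2019}): every $C^\infty$-neighborhood of the identity of the closed disc contains an area preserving diffeomorphism with positive metric entropy.

\begin{cor}\label{cor:entropy}
Every $C^\infty$-neighborhood of the round metric on $S^2$ contains a Riemannian metric whose geodesic flow has positive entropy with respect to the Liouville measure. In particular, there are such metrics with positive curvature.
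\end{cor}
\begin{pf}
Apply Theorem~\ref{th:geo} to an arc of the equator of length $3\pi/2$. Let $\Psi:\Delta\to\Delta$ be area preserving, close to the identity, and of positive metric entropy.

We first extend $\Psi$. With $m=\frac12(\id+\Psi)$, the form $J^{-1}(\Psi-\id)\cdot dm$ is closed, so it equals $ds$ for a small function $s$ on $\Delta$. Extend $m-\id$ and $s$ to small compactly supported functions on $\R^2$. Then $\Gamma_{s\circ m^{-1}}$ extends $\Psi$ and is close to the identity.

Let $g'$ be the metric given by the theorem. The return map of the round metric along the full equator is the identity, and $g'$ is round along the remaining quarter turn. Hence the return map of $g'$ on $\Delta$ is $\Psi$. The orbits through $\Delta$ fill an invariant set of positive Liouville measure. On this set the flow is a suspension of $\Psi$ with a smooth positive return time. Abramov's formula gives positive entropy.
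\end{pf}

The spheres with positive Liouville entropy in (\cite{Donnay1988}) have regions of negative curvature. In positive curvature, positive \emph{topological} entropy was obtained in (\cite{Knieper1994}). Finsler perturbations of the round $S^4$ with positive Liouville entropy were constructed in (\cite{Burago2016}), also by prescribing a return map. We know of no earlier Riemannian example on $S^2$ with positive curvature.

\section{Conclusion and future work}
A time dependent potential represents every symplectic map exactly on up to $n+1$ feature dimensions. This includes the usual feature augmentation and, for one degree of freedom, the whole phase space. For representation with a fixed loss of derivatives the bound is optimal, and a trained kinetic energy does not raise it.

Theorem~\ref{th:sharp} does not exclude smooth representations with an unbounded loss of derivatives. In particular, we have not decided whether for $n\ge2$ every symplectomorphism is a smooth Newtonian flow map on an open set. It also remains to treat arbitrary submanifolds of dimension $n+1$, such as closed energy surfaces in $\R^4$.

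\appendix
\section{Proof of Proposition \ref{prop:local}}\label{app:local}
We first solve the linearized problem at every motion near the reference one, and then apply Theorem~\ref{th:NM}.

Identify $E$ with $\R^d$, where $d=n+1\ge2$. Let $\nu_1,\dots,\nu_{n-1}$ be an orthonormal basis of $E^\perp$. For a function $F$ on $D_3$ put
$$\mathbf jF=(F,\partial_{\nu_1}F,\dots,\partial_{\nu_{n-1}}F)|_K .$$
The components are numbered $0,\dots,n-1$ and have the orders $e_0=0$ and $e_j=1$ for $j\ge1$. Let $w$ and $x$ be smooth on $[0,T]\times D_3$, with values in $\R$ and $\R^n$. Define
\begin{equation}\label{eq:A}
\mathcal Av=\mathbf j\int_0^Tw(t,\cdot)\,v(t,x(t,\cdot))\,dt .
\end{equation}
The \emph{reference pair} is $w=1$, $x(t,m)=L(t)m$.

\begin{lem}\label{lem:inverse}
Let $A$ be complete. There are a compact interval $I_0\subset(0,T)$ and a $C^\infty$-neighborhood of the reference pair on which $\mathcal A$ has a linear right inverse $g\mapsto v$, defined on $C^\infty(K;\R^n)$. The function $v$ vanishes for $t\notin I_0$, and its restriction to any closed ball is a smooth tame function of $(w,x,g)$.
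\end{lem}

\begin{pf}
\emph{Step 1: choice of a filter.}
By completeness and homogeneity, each $\zeta\ne0$ has a conic neighborhood on which $\kappa$ has $n$ smooth local inverses $(t_l(\zeta),k_l(\zeta))$. The functions $t_l$ and $k_l$ are positively homogeneous of degrees $0$ and $1$. Let $\mathcal C(\zeta)$ be the $n\times n$ matrix whose $l$th column is
$$\big(1,\ i\,\nu_1\!\cdot\! L(t_l)^\top k_l,\ \dots,\ i\,\nu_{n-1}\!\cdot\! L(t_l)^\top k_l\big)^\top .$$
By affine independence it is invertible if the cone is narrow. Column $j$ of $\mathcal C^{-1}$ is homogeneous of degree $-e_j$.

Take a finite partition of unity, homogeneous of degree $0$ and subordinate to such narrow cones. For each member $\varpi$ and each $l$, define a row vector on the image of the $l$th local inverse by
$$\alpha(t,k)=\varpi(\zeta)\,|\det D\kappa(t,k)|\,\big(\text{row $l$ of }\mathcal C(\zeta)^{-1}\big),$$
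where $\zeta=\kappa(t,k)$. Extend it by zero. We obtain finitely many functions $\alpha$, smooth for $k\neq0$ and supported over a compact interval $I_0\subset(0,T)$. Since $\det D\kappa$ has degree one in $k$, the component $\alpha_j$ has degree $1-e_j$.

\emph{Step 2: an approximate inverse.}
Regard $D_3\cap E$ as a subset of the torus $\mathbb T=\R^d/8R\mathbb Z^d$. Let $\psi$ be a smooth cutoff on $E$, supported in $D_2$ and equal to one on $K$. For $G\in C^\infty(\mathbb T;\mathbb C^n)$ set
\begin{multline}\label{eq:B}
\mathcal BG(t,q)=(2\pi)^{-d}\sum_\alpha\int_{\R^n}\int_E e^{ik\cdot(q-x(t,y'))}\\
\times\alpha(t,k)\,\psi(y')G(y')\,dy'\,dk .
\end{multline}

Write $k=\lambda\theta$ with $\lambda>0$ and $|\theta|=1$. For $(t,\theta)$ near the support of one $\alpha$, the gradient of $y'\mapsto\theta\cdot x(t,y')$ is close to one fixed nonzero vector. Together with $d-1$ linear functions, this function is therefore a coordinate system on $D_3\cap E$. Let $\varrho(t,\theta,\cdot)$ be the density on $\R$ of the image of $\psi G\,dy'$ under this function. It is obtained by a change of variables and integration over the other coordinates. So it is supported in a fixed interval and is a smooth tame function of $(x,G)$.

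The inner integral in \eqref{eq:B} is $e^{i\lambda\theta\cdot q}\alpha\,\hat\varrho(t,\theta,\lambda)$. For $l\le s$ we have
$$|\partial_t^l\hat\varrho|\le C_s\|\varrho\|_{C^{s+n+2}}(1+\lambda)^{-(s-l+n+2)} .$$
Since $\alpha=O(1+\lambda)$, the same holds for its time derivatives, and $dk=\lambda^{n-1}d\lambda\,d\theta$, the integral converges with $s$ derivatives. Thus $\mathcal BG$ arises from the densities $\varrho$ by a fixed linear operator which loses at most $n+2$ derivatives. Hence $\mathcal BG$ is smooth tame in $(x,G)$.

\emph{Step 3: the composition.}
Applying $\mathcal A$ to \eqref{eq:B} at $y\in K$ adds an integration over $t$. It replaces the phase by $k\cdot(x(t,y)-x(t,y'))$, and it multiplies $\alpha$ from the left by the column $c(t,y,k)$ with entries
$$c_0=w,\qquad c_j=i\,w\,k\cdot\partial_{\nu_j}x+\partial_{\nu_j}w\quad(j\ge1).$$
For $y,y'\in D_3\cap E$ the phase equals $\zeta\cdot(y-y')$, where
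\begin{equation}\label{eq:zeta}
\zeta=\Big(\int_0^1D_yx\big(t,y'+\tau(y-y')\big)\,d\tau\Big)^{\!\top}k .
\end{equation}
At the reference pair, \eqref{eq:zeta} is $\kappa(t,k)$. For nearby pairs it is therefore a diffeomorphism in $(t,k)$ on a fixed conic neighborhood of the support of each $\alpha$. Changing variables gives
$$\mathcal A\mathcal BG=\Op(a)(\psi G)\quad\text{on }K,$$
where
$$\Op(a)G(y)=(2\pi)^{-d}\!\iint e^{i\zeta\cdot(y-y')}a(y,y',\zeta)G(y')\,dy'd\zeta .$$
The matrix $a$ is the sum over $\alpha$ of $c\,\alpha/|\det\partial\zeta/\partial(t,k)|$, each term being expressed in the variable $\zeta$ and extended by zero.

To justify the change of variables, insert a compactly supported cutoff $\vartheta(\delta k)$ with $\vartheta=1$ near $0$, and use Fubini's theorem. In the new variables the $y'$-derivatives of the cutoff are bounded uniformly in $\delta$. So the $y'$-integral decays rapidly in $\zeta$, uniformly in $\delta$, and we may let $\delta\to0$.

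The entry $a_{ij}$ has a leading part, homogeneous of degree $e_i-e_j$ in $\zeta$. For $i\ge1$ it has a second part of degree $-e_j$, which comes from $\partial_{\nu_i}w$. On $|\zeta|=1$ both parts are smooth tame functions of $(w,x)$, since they are built by products, composition and inversion on compact sets.

At the reference pair the second parts vanish, and Step 1 gives $a=\sum\varpi\,\mathcal C\mathcal C^{-1}=I$. Put
$$r=\psi(y)\psi(y')(a-I),\qquad\mathcal T=\Op(r).$$
The operator $\mathcal T$ acts on functions on $\mathbb T$, and
\begin{equation}\label{eq:AB}
\mathcal A\mathcal BG=(I+\mathcal T)G\quad\text{on }K .
\end{equation}
Let $|r|_s$ be the sum of the $C^s$-norms of the homogeneous parts of $r$ on $|\zeta|=1$. Each $|r|_s$ tends to zero as $(w,x)$ tends to the reference pair.

\emph{Step 4: invertibility in a low norm.}
Let $X=\prod_jH^{1-e_j}(\mathbb T)$ be the product of Sobolev spaces, and put $s_*=2d+3$. We claim that
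\begin{equation}\label{eq:low}
\|\Op(r)\|_{X\to X}\le C|r|_{s_*}.
\end{equation}
Take a part of $r_{ij}$ of degree $e$. Then $-1\le e\le e_i-e_j$. Expand it in a Fourier series in $(y,y')$, and multiply the series by a cutoff in $y$ and a cutoff in $y'$, both equal to one near $D_2\cap E$. The coefficient with index $\mu\in\mathbb Z^{2d}$ is a function of $\zeta$ bounded by
$$C|r|_{s_*}(1+|\mu|)^{-s_*}|\zeta|^e .$$
The corresponding operator is a Fourier multiplier between two multiplications by compactly supported functions. Each multiplication has norm $O(1+|\mu|)$ on $L^2$ and on $H^1$.

By Plancherel's theorem, the part $|\zeta|\ge1$ of the multiplier maps $H^{1-e_j}$ to $H^{1-e_i}$. The part $|\zeta|\le1$ maps $L^1$ to $C^1$, because $|\zeta|^{-1}$ is locally integrable for $d\ge2$. So the term with index $\mu$ has norm at most $C|r|_{s_*}(1+|\mu|)^{2-s_*}$. Summation proves \eqref{eq:low}.

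We now restrict $(w,x)$ to a neighborhood in which $|r|_{s_*}\le1$ and $\|\mathcal T\|_{X\to X}<1/2$. There $I+\mathcal T$ is invertible on $X$, with an inverse of norm at most two.

\emph{Step 5: tame estimates in the same neighborhood.}
Let $F$ be smooth and $G=(I+\mathcal T)^{-1}F$. For small $\eta\in E$, translation gives
$$G(\cdot+\eta)=(I+\mathcal T_\eta)^{-1}F(\cdot+\eta),$$
where $\mathcal T_\eta$ has the amplitude $r(y+\eta,y'+\eta,\zeta)$. By \eqref{eq:low}, the map $\eta\mapsto\mathcal T_\eta$ is smooth in operator norm, and its derivatives of order $l$ are bounded by $C_l|r|_{s_*+l}$. Hence $\eta\mapsto G(\cdot+\eta)$ is smooth with values in $X$, so $G$ is smooth.

Let $\|G\|_s$ be the sum of the $X$-norms of the derivatives of $G$ up to order $s$. A derivative of order $s$ at $\eta=0$ is bounded by a finite sum of terms
$$C_s\|F\|_{s_0}\prod_{l\ge1}|r|_{s_*+s_l},\qquad s_0+s_1+\dots=s .$$
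The interpolation inequalities and $|r|_{s_*}\le1$ bound each term by $C_s\|F\|_s^{s_0/s}(|r|_{s_*+s}\|F\|_0)^{1-s_0/s}$. Therefore
$$\|G\|_s\le C_s\big(\|F\|_s+|r|_{s_*+s}\|F\|_0\big).$$
By Sobolev's embedding this is a tame estimate.

The same argument shows that the bilinear map $(r,G)\mapsto\Op(r)G$ is tame. The resolvent identity then shows that $(I+\mathcal T)^{-1}F$ is continuous in $(r,F)$. As a continuous tame family of inverses, it is smooth tame.

Finally, let $\mathcal E$ be a tame linear extension operator from $K$ to $\mathbb T$, and put
$$v=\operatorname{Re}\,\mathcal B(I+\mathcal T)^{-1}\mathcal Eg .$$
Since $\mathcal A$ is real, \eqref{eq:AB} gives $\mathcal Av=g$.
\end{pf}

We return to the proposition. Fix $\chi\in C_c^\infty((0,T)\times\R^n)$ equal to one near
$$\{(t,L(t)m):t\in I_0,\ m\in D_3\},$$
and let $Z$ be its support. We take $V=\chi\tilde V$, with $\tilde V$ smooth on a closed ball containing $Z$. Fix also a cutoff $\chi_1$, supported in the interior of $D_2$ and equal to one on $D_{3/2}$.

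Let $\varepsilon$, $\tilde V$ and $S\in C^\infty(D_2)$ be small. Then
$$\Theta=\Gamma_{\chi_1S}^{-1}\circ\phi_0^{-1}\circ\phi_V$$
is a symplectic embedding of $D_4$ close to the identity. Its generating function $S_\Theta$ is defined on $D_3$. For fixed $\varepsilon$, put
$$P(\tilde V,S)=(\mathbf jS_\Theta,\,S).$$
The first component takes values in the space of $g\in C^\infty(K;\R^n)$ with $g_0(0)=0$. The map $P$ is smooth tame, and $P(0,0)=(0,0)$.

Let $x(t,m)$ be the position at time $t$ of the trajectory of $\mathcal H_\varepsilon(t,z,V(t,q))$ which starts at $m_\Theta^{-1}(m)$. Let $w(t,m)$ be the value of $\partial_u\mathcal H_\varepsilon$ along this trajectory. Comparing \eqref{eq:var} with \eqref{eq:HJ} shows that a variation $v$ of $V$ produces the variation
$$\int_0^Tw(t,m)\,v(t,x(t,m))\,dt+\text{const}$$
of $S_\Theta(m)$. The constant is fixed by $S_\Theta(0)=0$.

The pair $(w,x)$ is smooth tame in $(\tilde V,S)$ and jointly continuous in $(\varepsilon,\tilde V,S)$. At the origin it is the reference pair. So there are $\varepsilon_0>0$ and a neighborhood of $(\tilde V,S)=(0,0)$ in which, for all $|\varepsilon|<\varepsilon_0$, Lemma~\ref{lem:inverse} applies and $\chi=1$ at all points $(t,x(t,m))$ with $t\in I_0$.

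For the function $v$ of the lemma we then have $\mathcal A(\chi v)=g$. If $g_0(0)=0$, the constant above vanishes. Thus the derivative of $\mathbf jS_\Theta$ with respect to $\tilde V$ has a smooth tame right inverse. Since $DP$ is block triangular with the identity as its second diagonal block, so does $DP$.

Shrink the neighborhood so that $\chi\tilde V\in\mathcal V$, and apply Theorem~\ref{th:NM}. For small $S$ it gives $\tilde V$, a smooth tame function of $S$, with $P(\tilde V,S)=(0,S)$. The equation $\mathbf jS_\Theta=0$ implies that the full gradient of $S_\Theta$ vanishes on $K$. Hence $\Theta=\id$ on $K$, that is,
$$\phi_V=\phi_0\circ\Gamma_{\chi_1S}\quad\text{on }K .$$
Given $\Psi$ close to the identity on $D_3$, take $S=S_\Psi$. Then $\Gamma_{\chi_1S}=\Psi$ on $D_1$, and $S$ satisfies a tame estimate in terms of $\Psi$. This proves the proposition.

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}
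We compare the number of distinguishable flows with the number of distinguishable targets.

Under the common bound, all trajectories from $K$ stay in one bounded cube, and the vector fields have a common Lipschitz constant. By Gronwall's inequality, two time-$T$ maps differ on $K$ by at most
$$C\big(\|\nabla V-\nabla V'\|_\infty+\|\nabla U-\nabla U'\|_\infty\big),$$
where the norms are taken over a fixed box in $\R^{n+1}$. These gradients are bounded in $C^{s-1}$. A bounded subset of $C^{s-1}$ on such a box can be covered by $\exp(C\eta^{-(n+1)/(s-1)})$ sets of uniform diameter $\eta$ (\cite{Kolmogorov1959}). Hence any family of these flow maps which is $\eta$-separated on $K$ has at most
\begin{equation}\label{eq:cover}
\exp\big(C\eta^{-(n+1)/(s-1)}\big)
\end{equation}
members.

Next let $F$ be smooth, supported in the unit ball of $\R^{2n}$, and equal to $q_1$ near $0$. Let $\phi_F^\tau$ be its flow. For small $\delta$, choose at least $c_1\delta^{-d}$ points $z_j\in K$ at mutual distances at least $3\delta$. For a set $\mathcal I$ of indices, let $\theta_{\mathcal I}$ be the symplectomorphism which equals
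$$z\mapsto z_j+\delta\,\phi_F^\tau\big((z-z_j)/\delta\big),\qquad\tau=c_2\delta^{r-1},$$
on the $\delta$-ball around $z_j$ for $j\in\mathcal I$, and the identity elsewhere. Then
$$\|\theta_{\mathcal I}-\id\|_{C^r}\le C\tau\delta^{1-r}=Cc_2 .$$
For a small $c_2$ independent of $\delta$, all maps $\Phi_0\circ\theta_{\mathcal I}$ therefore lie in the given neighborhood.

The map $\theta_{\mathcal I}$ moves $z_j$ by $c_2\delta^r$ if $j\in\mathcal I$ and fixes it otherwise. So we have at least $2^{c_1\delta^{-d}}$ targets which are $c_3\delta^r$-separated on $K$. By \eqref{eq:cover},
$$\delta^{-d}\le C\delta^{-r(n+1)/(s-1)} .$$
Letting $\delta\to0$ gives \eqref{eq:loss}.

If \eqref{eq:tame} holds, then the hypothesis of the theorem is satisfied with $r=s+c$ for all large $s$. Letting $s\to\infty$ in \eqref{eq:loss} gives $d\le n+1$.

\end{document}
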